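\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{observation}{Observation}

\newcommand{\eps}{\varepsilon}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calN}{\mathcal{N}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{With Feedforward, Separate Encoding Loses No Sum Rate at Small Distortion:
Gaussian Sources and Finite Sources with a Common Part}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study lossy compression of correlated memoryless sources by any number of
separate encoders, when the decoder learns each source vector just after
reconstructing it. Such feedforward is known not to help a single encoder, with
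or without side information at the decoder. We show that with several encoders
it can remove the penalty for separate encoding entirely, which gives a lossy
counterpart of the Slepian--Wolf theorem. For Gaussian sources with any
nonsingular covariance, under individual mean-square constraints below a positive
threshold, the minimum sum rate equals the rate--distortion function of a joint
encoder. The codes are linear schemes of Schalkwijk--Kailath type and use no
binning. The same equality holds, again below a positive threshold, for every
finite-alphabet source with a nonconstant common part, under distortion measures
that vanish exactly on correct reconstruction. There the code runs a secure
computation protocol whose key is data that the decoder needs later. Without
feedforward, the equality fails at all small positive distortions for dependent
Gaussian sources and for a natural class of the finite ones.
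\end{abstract}
{\bf Index Terms:} Feedforward, multiterminal source coding, rate loss,
Schalkwijk--Kailath scheme, common part, private simultaneous messages.

\section{Introduction}

By the theorem of Slepian and Wolf \cite{SW}, separate encoders can describe
correlated sources losslessly at the same total rate as a joint encoder. This
property is lost once distortion is allowed. For two dependent Gaussian sources
the rate region is known \cite{Oohama,WTV}, it is attained by the Berger--Tung
scheme \cite{Berger}, and its sum rate exceeds that of joint encoding. For more
Gaussian sources the sum rate is known under sufficient conditions \cite{WCW}.
The loss tends to zero in the high-resolution limit \cite{ZB}, and for
exchangeable Gaussian sources it can vanish if every pair of sources is seen by
some encoder \cite{Chen}.

In source coding with feedforward \cite{WM,VP,MW}, the decoder is told the past
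source symbols, as a forecaster would be. For a memoryless source this leaves the
rate--distortion function unchanged. Merhav and Weissman \cite{MeWe} showed that
it leaves the Wyner--Ziv function unchanged as well. They also gave a Gaussian
encoder that merely quantizes one linear functional of its data, and yet is
optimal for additive side information that it never sees. This suggests asking
what happens when the side information is itself being compressed by other
encoders of the same kind. We find that feedforward then changes the fundamental
limit, and that at small distortion it restores the Slepian--Wolf property.

Let $X(t)=(X_1(t),\ldots,X_L(t))$, $t=1,2,\ldots$, be independent copies of a
vector $X$. Encoder $k\in[L]=\{1,\ldots,L\}$ maps
$X_k^n=(X_k(1),\ldots,X_k(n))$ to an index $M_k$. With $M=(M_1,\ldots,M_L)$, the
$t$-th reconstruction $\hat X(t)$ is a function of $(M,X^{t-1})$. There are
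finitely many distortion measures $d_j(x,\hat x)\ge0$. We call $(R,D)$
\emph{achievable} if for every $\eta>0$ some code has rates at most $R_k+\eta$
and expected per-letter distortions at most $D_j+\eta$. Logarithms are natural,
$R(A)=\sum_{k\in A}R_k$, and a set $A$ is \emph{proper} if
$\emptyset\ne A\ne[L]$. The rate--distortion function of a joint encoder is
\[
R^*(D)=\min\{I(X;\hat X):\ Ed_j(X,\hat X)\le D_j\mbox{ for all }j\}.
\]
By the \emph{Gaussian case} we mean $X\sim\calN(0,K)$ with $K$ nonsingular and
$d_k=(x_k-\hat x_k)^2$. There we write
$g(A)=\frac12\log\det\Cov(X_A|X_{A^c})$. As is well known,
$R^*(D)=\frac12\log(\det K/\prod_kD_k)$ whenever $\diag(D)\preceq K$.

\begin{observation}\label{obs:cut}
If $(R,D)$ is achievable, then $R([L])\ge R^*(D)$. In the Gaussian case, moreover,
\begin{equation}\label{cut}
R(A)\ge g(A)-\frac12\sum_{k\in A}\log D_k\qquad\mbox{for all nonempty }A\subseteq[L].
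\end{equation}
\end{observation}
\emph{Proof:} We have
$H(M)=\sum_tI(X(t);M,X^{t-1})\ge\sum_tI(X(t);\hat X(t))$, and $R^*$ is convex.
Similarly,
\[
H(M_A)\ge I(X_A^n;M_A|X_{A^c}^n)\ge nh(X_A|X_{A^c})-\sum_th\big(X_A(t)-\hat X_A(t)\big),
\]
because $\hat X(t)$ is a function of $(M_A,X_{A^c}^n,X_A^{t-1})$. The maximum
entropy bound and Jensen's inequality give (\ref{cut}). Q.E.D.

Our main results say that the sum-rate bound is met exactly, on a whole range of
positive distortions.

\begin{theorem}\label{thm:G}
Consider the Gaussian case, with any $L$ and any nonsingular $K$.
\begin{enumerate}
\item[(a)] There is $D_0>0$ such that, if $0<D_k\le D_0$ for all $k$, the minimum
sum rate with feedforward is $R^*(D)=\frac12\log(\det K/\prod_kD_k)$.
\item[(b)] Suppose the sources do not split into two independent groups. For every
$\gamma>0$ there is $D_0>0$ such that, if $0<D_k\le D_0$ for all $k$, a rate
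vector satisfying (\ref{cut}) with slack at least $\gamma$ for every proper $A$
is achievable if and only if $R([L])\ge R^*(D)$.
\end{enumerate}
Both statements remain true, with the same formulas, if the source is $X(t)+Y(t)$,
where $\{Y(t)\}$ is any process that is independent of $\{X(t)\}$, has uniformly
bounded second moments, and is known (non-causally) only to the decoder.
\end{theorem}

For finite alphabets, let $\calX$ be the support of $X$. A \emph{common part}
\cite{GK} is a random variable $X_0$ that is a function of each single $X_k$.
Distributed lossy coding of such sources, without feedforward, is studied in
\cite{WKA}.

\begin{theorem}\label{thm:F}
Let $X$ have finite alphabets and a common part with $H(X_0)>0$. Let the
reconstruction alphabet $\hat\calX\supseteq\calX$ be finite, and suppose that
$\sum_jd_j(x,\hat x)=0$ if and only if $\hat x=x$.
\begin{enumerate}
\item[(a)] There is $D_0>0$ such that, if all $D_j\le D_0$, the minimum sum rate
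with feedforward is $R^*(D)$.
\item[(b)] For every $\gamma>0$ there is $D_0>0$ such that, if all $D_j\le D_0$, a
rate vector with $R(A)\ge H(X_A|X_{A^c})+\gamma$ for every proper $A$ is
achievable if and only if $R([L])\ge R^*(D)$.
\end{enumerate}
\end{theorem}

The entropy of the common part may be arbitrarily small; it affects only the
threshold. The next observation confirms that the gain is due to feedforward. Its
proof uses the conditional independence device of Wagner and Anantharam \cite{WA}.
Its Gaussian part is in line with \cite{WTV,WCW,Chen} and is included for
completeness.

\begin{observation}\label{obs:loss}
Without feedforward, the minimum sum rate is strictly larger than $R^*(D)$ at all
sufficiently small positive distortions in each of the following cases.
\begin{enumerate}
\item[(i)] The Gaussian case, with $K$ not diagonal.
\item[(ii)] $X_k=(Z_0,Z_k)$, where $Z=(Z_0,\ldots,Z_L)$ has a strictly positive
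law $P$ on a finite product alphabet, $Z_1,\ldots,Z_L$ are not independent given
$Z_0$, and $d(z,\hat z)$ counts the coordinates in which $z$ and $\hat z$ differ.
\end{enumerate}
\end{observation}
\emph{Proof:} At small distortion the Shannon lower bound is tight in both cases.
The backward channel $V(\cdot|\hat x)$ is $\calN(\hat x,\diag(D))$ in (i), and is
proportional to $e^{-\lambda d}$, for a suitable $\lambda>0$, in (ii). Expanding
the divergence, a code that comes within $\eta$ of $(R,D)$ therefore satisfies
\[
\Delta:=E\,\KL\Big(P_{X^n|M}\,\Big\|\,\prod_tV(\cdot|\hat X(t))\Big)
\le n\big[R([L])-R^*(D)+O(\eta)\big].
\]
Pass $X^n$ through a memoryless channel $p(s|x)$ whose output $S$ makes
$X_1,\ldots,X_L$ conditionally independent. The $L$ source sequences remain
independent given $(M,S^n)$. By the chain rule for divergence,
\[
\Delta\ge\sum_tE\,\KL\big(P_{X(t)|M,S^n}\,\big\|\,V_t\big),\qquad
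V_t(x)\propto V(x|\hat X(t))\,p(S(t)|x),
\]
and the first argument of each term is a product law.

In (i), write $X=S+Z$ with $Z\sim\calN(0,\theta I)$ independent of $S$ and
$0\prec\theta I\prec K$. Then $V_t$ is Gaussian with the nondiagonal precision
matrix $\Lambda=\diag(D)^{-1}+\theta^{-1}I-K^{-1}$. By the maximum entropy bound,
each term is at least $\frac12\log(\prod_k\Lambda_{kk}/\det\Lambda)>0$.

In (ii), let $S=(Z_0,*)$ with probability $(\min P)/P(Z)$, and $S=Z$ otherwise.
Given $S=(z_0,*)$, the vector $(Z_1,\ldots,Z_L)$ is uniform, as required. On the
same event $V_t\propto V/P$, which is not a product law if $P(z_0,\cdot)$ is not.
Product laws form a compact set, so each term is again bounded below by a
positive constant. Q.E.D.

The closest earlier gains from feedforward for memoryless sources concern multiple
descriptions \cite{Pradhan,VPMD}, where one encoder sees the entire source. In our
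problem the encoders cannot communicate, and must nevertheless produce a joint
test channel. What makes this possible is that each encoder can manufacture its
test-channel noise from its own future samples, and those are correlated across
encoders.

Section \ref{sec:G} proves Theorem \ref{thm:G}. It starts from the source coding
version \cite{Pradhan,MeWe} of the Schalkwijk--Kailath scheme \cite{SK}, with sign
changes as in Ozarow's code \cite{Ozarow}. The main step shows that error
covariances can be combined by their matrix \emph{geometric} mean, which, unlike
time sharing, wastes no rate. Section \ref{sec:F} proves Theorem \ref{thm:F}. It
joins the backward block encoding of \cite{MW,MeWe} to a private simultaneous
messages protocol in the sense of \cite{FKN}. We do not determine the largest
thresholds $D_0$, and the case of finite sources without a common part remains
open.

\section{Schalkwijk--Kailath Schemes for Many Encoders}\label{sec:G}

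\subsection{Linear Schemes}

Group the samples of source $k$ into consecutive vectors
$\mathbf X_k(1),\mathbf X_k(2),\ldots\in\mathbb R^m$. A \emph{linear scheme} of
period $m$ consists, for each $k$, of a matrix $G_k$ and an invertible matrix
$F_k$ of spectral radius less than one. They define the stationary state
\begin{equation}\label{state}
\xi_k(i)=\sum_{j\ge0}F_k^jG_k\mathbf X_k(i+j)=G_k\mathbf X_k(i)+F_k\xi_k(i+1).
\end{equation}
With $\xi=(\xi_1,\ldots,\xi_L)$, the \emph{rates} and the \emph{error matrix} of
the scheme are
\[
R_k=-\frac1m\log|\det F_k|,\qquad
\Sigma=\frac1m\sum_{t=1}^m\Sigma_t,\quad\mbox{where }
\Sigma_t=\Cov\big(X(t)\,|\,\xi(1),X^{t-1}\big).
\]

\begin{claim}\label{cl:lin}
For every linear scheme, the rates $R_k$ and distortions $D_k=\Sigma_{kk}$ are
achievable. This also holds with side information as in Theorem \ref{thm:G}.
\end{claim}
\emph{Proof:} Take $n=mJ$ with $J$ large.

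\noindent\underline{Encoding:} Encoder $k$ runs (\ref{state}) backwards from
$\tilde\xi_k(J+1)=0$, obtaining $\tilde\xi_k(1)$. If $\|\tilde\xi_k(1)\|>J$, it
sends an escape symbol. Otherwise it sends the integer vector
$q_k=F_k^{-J}\tilde\xi_k(1)+w_k$ nearest to $F_k^{-J}\tilde\xi_k(1)$.

\noindent\underline{Decoding:} After an escape, output zeros. Otherwise put
$\hat\xi_k(1)=F_k^Jq_k$, and use the feedforward to compute
$\hat\xi_k(i+1)=F_k^{-1}(\hat\xi_k(i)-G_k\mathbf X_k(i))$. In period $i$, apply the
linear estimators that attain $\Sigma_1,\ldots,\Sigma_m$, with $\hat\xi(i)$ in
place of $\xi(i)$.

\noindent\underline{Analysis:} The unit cubes centered at the possible values of
$q_k$ have disjoint interiors, and $F_k^J$ maps them into a ball of radius
$J+O(1)$. There are thus at most $J^{O(1)}|\det F_k|^{-J}$ values, and the rate
tends to $R_k$. Next,
\[
\hat\xi_k(i)-\xi_k(i)=F_k^{J+1-i}\big(w_k-\xi_k(J+1)\big),
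\]
and the mean squares of these vectors sum to $O(1)$ over $1\le i\le J$. An escape
has probability $O(J^{-2})$, so by the Cauchy--Schwarz inequality it adds $o(1)$
to the distortion. The distortions therefore tend to $\Sigma_{kk}$.

With side information, the encoders operate on $X+Y$ in the same way. The second
moment of $\tilde\xi_k(1)$ stays bounded. As in \cite{MeWe}, the decoder subtracts
the contribution of $Y$ from $\hat\xi_k(1)$ and from the feedforward, proceeds as
above, and adds $Y(t)$ to its output. Q.E.D.

\subsection{Sharing Frequency Rather Than Time}

The geometric mean of positive definite matrices is
$P\#Q=P^{1/2}(P^{-1/2}QP^{-1/2})^{1/2}P^{1/2}$. We use the following standard
facts \cite[Chs.~4 and 6]{Bhatia}. The mean is continuous, monotone, jointly
concave and commutes with congruences, and $\det(P\#Q)=\sqrt{\det P\det Q}$. It is
the midpoint of $P$ and $Q$ for the metric
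$\varrho(P,Q)=\|\log(P^{-1/2}QP^{-1/2})\|$, where $\|\cdot\|$ is the Frobenius
norm. This metric satisfies
\begin{align}
\varrho^2(I,P\#Q)&\le\tfrac12\varrho^2(I,P)+\tfrac12\varrho^2(I,Q)-\tfrac14\varrho^2(P,Q),\label{npc}\\
\varrho(P,Q)&\ge\|\log P-\log Q\|.\label{emi}
\end{align}

Let $\calA(R)$ be the closure of the set of matrices that dominate, in the
semidefinite order, the error matrix of some linear scheme with rates $R$. The
two-level spectrum in the next proof is reminiscent of the noise shaping in
\cite{OZ}.

\begin{claim}\label{cl:mean}
If $\Sigma,\Sigma'\in\calA(R)$ are positive definite, then
$\Sigma\#\Sigma'\in\calA(R)$.
\end{claim}
\emph{Proof:} Fix $\eta>0$ and take two schemes with rates $R$ and error matrices
at most $\Sigma+\eta I$ and $\Sigma'+\eta I$. Iterating (\ref{state}) multiplies
the period by an integer, keeps the rates, and does not increase the error matrix.
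So we may assume a common period $m$. Let $P_t$ and $P_t'$ be the error
covariances of the two schemes at step $t$, each increased by $\eta I$.

Let $\Pi$ be the real $N\times N$ circulant matrix that projects onto the discrete
Fourier frequencies in $(-\pi/2,\pi/2)$, and fix an orthonormal eigenbasis of
$\Pi$. Each encoder cuts its source into rows of $N$ consecutive samples and
expands each row in this basis. Following one coefficient from row to row gives a
stream. The $N$ streams are independent, and each is i.i.d.\ $\calN(0,K)$. Apply
the first scheme to the streams with eigenvalue $1$ and the second to the others.
Stacking the states gives a linear scheme of period $mN$ and rates $R$.

We bound its error matrix by exhibiting an estimator. At the start of row
$t\le m$, all earlier rows are known, so the $t$-th symbol of every stream can be
estimated by that stream's scheme. Transforming back gives preliminary estimates
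of the $N$ source vectors of the row. Their errors $e(1),\ldots,e(N)$ have
covariance at most
\begin{equation}\label{circ}
\Pi\otimes P_t+(I-\Pi)\otimes P_t'.
\end{equation}
The errors $e(1),\ldots,e(s-1)$ are known when position $s$ is reached, so we may
correct the preliminary estimate by a linear prediction of $e(s)$.

As $N\to\infty$, the blocks of (\ref{circ}) at each fixed lag converge to the
autocovariance of a stationary process with spectral density $P_t$ on
$|\omega|<\pi/2$ and $P_t'$ elsewhere. Write $P_t=TT^\top$ and
$P_t'=T\diag(\lambda_i)T^\top$. Multiplied by $T^{-1}$, this process has mutually
uncorrelated components, and the $i$-th has spectrum $1$ on half of the band and
$\lambda_i$ on the other half. By the Kolmogorov--Szeg\H{o} formula, that
component has prediction error $\sqrt{\lambda_i}$. The prediction error covariance
of the process is therefore $T\diag(\sqrt{\lambda_i})T^\top=P_t\#P_t'$.

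Choose a predictor of finite order $p$ whose error covariance is at most
$P_t\#P_t'+\eta I$, and use it at the positions $s>p$. For large $N$, the error
matrix of the combined scheme is then at most
\[
\frac1m\sum_{t=1}^mP_t\#P_t'+2\eta I\ \preceq\ (\Sigma+2\eta I)\#(\Sigma'+2\eta I)+2\eta I,
\]
by concavity and monotonicity. Let $\eta\to0$. Q.E.D.

We will need to reach a prescribed matrix exactly by taking such means. The
following criterion suffices.

\begin{claim}\label{cl:sep}
Let $\mathcal Q$ be a nonempty closed set of positive definite matrices of
determinant one that is closed under $\#$. Suppose that for every nonzero
symmetric $\Theta$ with $\tr\Theta=0$ there is $Q\in\mathcal Q$ with
$\tr(\Theta\log Q)<0$. Then $I\in\mathcal Q$.
\end{claim}
\emph{Proof:} Let $Q_*$ minimize $\varrho(I,Q)=\|\log Q\|$ over $\mathcal Q$, and
put $\Theta=\log Q_*$, which has trace zero. Given $Q\in\mathcal Q$, define
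$Q_0=Q$ and $Q_{j+1}=Q_*\#Q_j\in\mathcal Q$. Let
$c_j=\varrho^2(I,Q_j)-\varrho^2(I,Q_*)\ge0$. Since
$\varrho(Q_*,Q_j)=2^{-j}\varrho(Q_*,Q)$, inequality (\ref{npc}) gives
\[
2^{j+1}c_{j+1}\le2^jc_j-2^{-j-1}\varrho^2(Q_*,Q).
\]
Summing over $j$ yields $c_0\ge\varrho^2(Q_*,Q)$. By (\ref{emi}),
$\|\log Q\|^2-\|\Theta\|^2\ge\|\log Q-\Theta\|^2$, that is,
$\tr(\Theta\log Q)\ge\|\Theta\|^2$. This holds for every $Q\in\mathcal Q$, so the
hypothesis forces $\Theta=0$. Q.E.D.

\subsection{Staggered Schemes}

Give encoder $k$ a lag $n_k\in[L]$ and a sign $\sigma_k=\pm1$. For $R_k>0$, put
$b_k=\sigma_ke^{-R_k}$ and
\[
\zeta_k(t)=\sum_{j\ge0}b_k^jX_k(t+jn_k),\qquad
\xi_k(t)=\big(\zeta_k(t),\ldots,\zeta_k(t+n_k-1)\big).
\]
This is a linear scheme of period one, in which $F_k$ is a cyclic shift with one
entry multiplied by $b_k$. Its rates are $R_k$. We call it a \emph{staggered
scheme}.

\begin{claim}\label{cl:stag}
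For $b=\diag(b_k)$ near $0$, the error matrix is $bP(b)b$, where $P(b)$ is
continuous in a neighborhood of $b=0$ and $\det P(b)=\det K$. The matrix $P(0)$ is
block diagonal, with one block for each lag value $s$, equal to
\[
\Cov\big(X_{\{k:\,n_k=s\}}\,\big|\,X_{\{k:\,n_k>s\}}\big).
\]
\end{claim}
\emph{Proof:} We have $X_k(t)=\zeta_k(t)-b_k\zeta_k(t+n_k)$, and $\zeta_k(t)$ is
part of the state. So the error matrix is $\Sigma=bP(b)b$, where $P(b)$ is the
covariance of $(\zeta_k(t+n_k))_{k\in[L]}$ given $\xi(t)$. At $b=0$ we have
$\zeta=X$, and $\xi(t)$ consists of distinct source samples. Its covariance is
therefore nonsingular near $b=0$, and $P$ is continuous there. At $b=0$, the
samples of time $t+s$ contained in $\xi(t)$ are those with $n_k>s$, which gives
the stated form of $P(0)$. Finally, $\xi(t+1)$ is independent of $X(t)$ and has
the law of $\xi(t)$. With $F=\diag(F_1,\ldots,F_L)$,
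\[
\tfrac12\log(\det K/\det\Sigma)=I(X(t);\xi(t))=h(\xi(t))-h(F\xi(t+1))=R([L]),
\]
so $\det P(b)=\det K$. Q.E.D.

Thus these schemes already meet the joint encoding bound for their own error
matrices. What remains is to make the error matrix diagonal without increasing its
determinant.

\subsection{Proof of Theorem \ref{thm:G}}

The converse is Observation \ref{obs:cut}. With side information, condition
throughout its proof on $Y^n$. For the direct part, assume first that the sources
do not split into independent groups.

\noindent\underline{Reduction to a compact set of rates:} Put
$a_k=R_k+\frac12\log D_k$, so that (\ref{cut}) reads $a(A)\ge g(A)$. Let $\calF$
be the set of solutions with $a([L])=g([L])$. The function $g$ is supermodular. By
Edmonds' theorem \cite{Edmonds}, every solution dominates a point of $\calF$, and
$\calF$ is the convex hull of the vectors $v^\pi$, indexed by the orderings $\pi$
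of $[L]$, with
\[
v^\pi_k=\tfrac12\log\Var\big(X_k\,|\,X_l,\ l\mbox{ before }k\big).
\]
Let $a^0$ be the average of the $v^\pi$. If $A$ is proper and comes first in
$\pi$, then $v^\pi(A)=\frac12\log\det\Cov(X_A)>g(A)$. Hence $a^0(A)>g(A)$ for all
proper $A$.

There is $\eps>0$, depending only on $\gamma$ and $K$, such that $a+\eps(a-a^0)$
is a solution whenever $a$ is a solution with slack at least $\gamma$ on proper
sets. Such an $a$ then dominates a point of the compact set
$\calF_\eps=(\calF+\eps a^0)/(1+\eps)$. All inequalities for proper sets are
strict on $\calF_\eps$. It suffices to achieve every $a\in\calF_\eps$, with one
threshold $D_0$.

\noindent\underline{The staggered schemes surround the target:} For
$a\in\calF_\eps$ and a staggered scheme with these rates, normalize the error
matrix to
\[
Q=\diag(D)^{-1/2}\,\Sigma\,\diag(D)^{-1/2}
=\diag(\sigma_ke^{-a_k})\,P(b)\,\diag(\sigma_ke^{-a_k}),
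\]
where $b_k=\sigma_ke^{-a_k}\sqrt{D_k}$. By Claim \ref{cl:stag}, for small $D$ we
have $\det Q=1$, and $Q$ is continuous in $(a,D)$ up to $D=0$. Let $\Theta$ be
symmetric with trace zero, and suppose that, at $D=0$, $\tr(\Theta\log Q)\ge0$ for
all lags and signs. We show that $\Theta=0$.

Take distinct lags, decreasing along $\pi$. Then $\log Q=2\diag(v^\pi-a)$. So the
linear function $v\mapsto\sum_k\Theta_{kk}v_k$ is minimized over $\calF$ at $a$.
The point $a$ is interior to $\calF$ within the hyperplane $v([L])=g([L])$. Hence
all $\Theta_{kk}$ are equal, and so they are zero.

Now fix $k\ne l$. The graph joining $i$ and $j$ when $K_{ij}\ne0$ is connected.
Take a shortest path from $k$ to $l$, with set $S$ of inner vertices. The
submatrix of $K$ along this path is tridiagonal with nonzero entries next to the
diagonal. The corner entry of its inverse is, up to sign, the product of the
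superdiagonal entries divided by the determinant, and so is nonzero. Equivalently,
$\Cov(X_k,X_l|X_S)\ne0$. Give the members of $S$ the largest lags, all distinct,
give $k$ and $l$ the same next lag, and give the other encoders smaller distinct
lags. By Claim \ref{cl:stag}, $Q$ is diagonal except for a nondiagonal block on
$\{k,l\}$, and the same is then true of $\log Q$. Thus
$\tr(\Theta\log Q)=2\Theta_{kl}(\log Q)_{kl}$. Changing $\sigma_k$ changes the
sign of $(\log Q)_{kl}\ne0$, so $\Theta_{kl}=0$.

\noindent\underline{Conclusion:} The minimum of $\tr(\Theta\log Q)$ over the
finitely many staggered schemes is continuous in $(a,\Theta,D)$. We have shown
that it is negative at $D=0$ on the compact set where $a\in\calF_\eps$,
$\tr\Theta=0$ and $\|\Theta\|=1$. It is therefore negative on that set whenever
$\max_kD_k\le D_0$, for some $D_0>0$. For such positive $D$, consider
\[
\mathcal Q=\{Q\succ0:\ \det Q=1,\ \diag(D)^{1/2}Q\diag(D)^{1/2}\in\calA(R)\}.
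\]
By Claim \ref{cl:mean}, this set satisfies the hypotheses of Claim \ref{cl:sep}.
Hence $\diag(D)\in\calA(R)$, and $(R,D)$ is achievable by Claim \ref{cl:lin}. This
proves (b), and the choice $a=a^0$ proves (a). For general $K$, split the sources
into independent groups that cannot be split further, and code each group
separately. A group with one member needs only the staggered scheme of lag one.
Q.E.D.

\medskip\noindent Comments:
\begin{enumerate}
\item No binning is used. For a given accuracy, each encoder rounds a fixed number
of linear functionals of its data, however long the block.
\item The threshold does not depend on the ratios among the $D_k$. An encoder may
also run several of our encoders, so part (a) covers vector sources with a
constraint on each coordinate.
\item The slack in (b) cannot be dropped. Let $L=2$ and $X_2=\alpha X_1+Z$, with
$Z$ independent of $X_1$ and $\alpha\ne0$. At $R_1=\frac12\log(K_{11}/D_1)$, the
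time average of $h(X_1(t)|M_1,X^{t-1})$ is at least $\frac12\log2\pi eD_1$. Also
$\sum_tI(X_2(t);M_2|M_1,X^{t-1})\le H(M_2)$. The entropy power inequality, used as
in \cite{Oohama}, then gives $R_2\ge\frac12\log[(\Var Z+\alpha^2D_1)/D_2]$. This
excludes the corner point of (\ref{cut}).
\end{enumerate}

\section{Finite Alphabets}\label{sec:F}

If the encoders shared a secret key, they could let the decoder learn the output
of a joint test channel and nothing else about the source \cite{FKN}. Their
messages would be too long, because they would also describe the key. As in
bits-back coding \cite{HvC}, we make that excess useful. The key is generated from
data that the decoder needs for the next block, and feedforward lets the decoder
recover it in time. The common part supplies only a limited amount of such data,
so we also need a protocol that uses very little key.

\subsection{A Scheme That Recovers Its Key}

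A \emph{protocol} consists of a finite key $\kappa$, independent of $X$, and
finite-valued functions $U_k$ and $B_k$ of $(X_k,\kappa)$. Here
$B_k\in\mathbb F_p^m$ for some prime $p$. The \emph{output} of the protocol is
$T=(U,B)$, where $U=(U_1,\ldots,U_L)$ and $B=\sum_kB_k$. Let $C$ be a common part
of $U$, let $\hat X$ be a function of $T$, and put
\[
\beta=H(B|U),\qquad s=H(\kappa)+(L-1)\beta.
\]

\begin{claim}\label{cl:code}
Suppose that $s<H(C)$, that $R(A)\ge H(U_A|U_{A^c})+L\beta$ for all proper $A$,
and that $R([L])\ge I(X;T)$. Then the rates $R$ achieve the distortions
$Ed_j(X,\hat X)$.
\end{claim}
\emph{Proof:} Since $H(T|X)=H(\kappa)-H(\kappa|X,T)$, we have
\begin{equation}\label{budget}
I(X;T)=H(U|C)+L\beta+[H(C)-s]+H(\kappa|X,T).
\end{equation}
The vector $(R_k-\beta)$ thus lies in the Slepian--Wolf region of $U$ given $C$.
It dominates a point $r$ of that region with $r([L])=H(U|C)$.

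Fix a small $\eta>0$ and a block length $n$. We use three standard codes
\cite{SW,Csiszar}, whose error probabilities vanish under the i.i.d.\ law:
\begin{itemize}
\item a Slepian--Wolf code for $U^n$ given $C^n$, with rates $r_k+\eta$;
\item a linear map $\Gamma:\mathbb F_p^{mn}\to\mathbb F_p^\ell$, with
$\ell=\lceil n(\beta+\eta)/\log p\rceil$, such that $B^n$ can be decoded from
$(\Gamma B^n,U^n)$;
\item a Slepian--Wolf code for $\kappa^n$ given $(X^n,T^n)$, with rate
$H(\kappa|X,T)+\eta$.
\end{itemize}

\noindent\underline{Seeds:} A \emph{seed} is a tuple
$\Omega=(\kappa^n,\mu_1,\ldots,\mu_L)$. Under its ideal law $Q$, the sequence
$\kappa^n$ is i.i.d., and the masks $\mu_k\in\mathbb F_p^\ell$ are independent of
it and uniform subject to $\sum_k\mu_k=0$. Then $-\frac1n\log Q(\Omega)$ tends in
probability to $s'=s+(L-1)\eta$. Assume $s'+2\eta<H(C)$.

We need a map $\Phi$ from sequences $c^n$ to seeds with two properties, for
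i.i.d.\ $C^n$. First, the law of $\Phi(C^n)$ is within $o(1)$ of $Q$ in total
variation. Second, with probability $1-o(1)$, $C^n$ is recoverable from
$\Phi(C^n)$ and an index of rate $H(C)-s'+3\eta$.

Draw the values $\Phi(c^n)$ independently from $Q$. Call $c^n$ typical if its
probability lies between $e^{-n(H(C)\pm\eta)}$, and a seed $\omega$ typical if
$Q(\omega)$ lies between $e^{-n(s'\pm\eta)}$. The total probability of the typical
sequences mapped to a typical $\omega$ has mean $(1-o(1))Q(\omega)$. Its variance
is at most $Q(\omega)e^{-n(H(C)-\eta)}=o(Q(\omega)^2)$, uniformly in $\omega$. So
the expected total variation distance vanishes. Also, given that $\Phi(C^n)$ is
typical, the expected number of other typical sequences with the same image is at
most $e^{n(H(C)-s'+2\eta)}$. By Markov's inequality, an index of the stated rate
identifies $C^n$ among them with probability $1-o(1)$. Some fixed $\Phi$ therefore
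has both properties.

\noindent\underline{Encoding:} Take $J$ blocks of length $n$, and encode them in
the order $j=J,J-1,\ldots,1$. For now, let $\Omega_J\sim Q$ be shared randomness.
Given $\Omega_j$, encoder $k$ computes its sequences $U_k^n$ and $B_k^n$ for block
$j$. It sends
\begin{itemize}
\item the Slepian--Wolf index of $U_k^n$;
\item the masked syndrome $\Gamma B_k^n+\mu_k$.
\end{itemize}
Every encoder knows the sequence $C^n$ of block $j$, and sets
$\Omega_{j-1}=\Phi(C^n)$. Two further messages are known to all the encoders, who
may divide them in any proportions:
\begin{itemize}
\item the index of $C^n$ given $\Phi(C^n)$;
\item the Slepian--Wolf index of $\kappa^n$.
\end{itemize}
Finally, encoder 1 sends $\Omega_0$ uncoded.

\noindent\underline{Decoding:} Proceed in the order $j=1,\ldots,J$. Knowing
$\Omega_{j-1}$, recover $C^n$ and then $U^n$ for block $j$. The masked syndromes
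add up to $\Gamma B^n$, as in the K\"orner--Marton scheme \cite{KM}, and this
gives $B^n$. Output $\hat X^n$. When the block ends, its source sequence has
arrived through the feedforward. Use it to decode $\kappa^n$, compute every
$B_k^n$, and read off the masks. This gives $\Omega_j$.

\noindent\underline{Analysis:} The seed $\Omega_j$ depends only on $\Omega_J$ and
on later blocks, so it is independent of the source in block $j$. By backward
induction, for fixed $J$, its law is within $o(1)$ of $Q$. Hence, with probability
$1-o(1)$, all decoding steps succeed and each empirical distortion is within
$\eta$ of its single-letter mean. This remains true for some fixed value of
$\Omega_J$, so the code can be made deterministic. The distortion measures are
bounded, so the failure event is negligible.

The first two messages cost encoder $k$ a rate of $r_k+\beta+O(\eta)$. By
(\ref{budget}), the nonnegative leftovers $R_k-r_k-\beta$ together suffice, up to
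$O(\eta)$, for the two common messages. Sending $\Omega_0$ costs $O(1/J)$. Let
$n\to\infty$, then $J\to\infty$ and $\eta\to0$. Q.E.D.

\subsection{A Protocol That Is Usually Idle}

Let $N=|\calX|$ and $\hat N=|\hat\calX|$, and number the reconstruction letters
$0,\ldots,\hat N-1$. Fix $m=N\hat N$ and a prime $p>N$. For $\hat x\in\hat\calX$,
let $\mathcal B_{\hat x}$ be the set of vectors in $\mathbb F_p^m$ with exactly
$\hat x$ zero coordinates. These sets are disjoint and do not contain the zero
vector.

The next claim gives a private protocol with one extra feature: on one chosen
input it looks exactly like a protocol that did nothing.

\begin{claim}\label{cl:psm}
Let $f:\calX\to\hat\calX$ and $x^*\in\calX\cup\{\emptyset\}$. Using a key whose
alphabet depends only on $m$ and $p$, the encoders can form vectors $B_k$ whose
sum is zero if $X=x^*$, and is uniform on $\mathcal B_{f(x)}$ if $X=x\ne x^*$.
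\end{claim}
\emph{Proof:} We first show that every set $S\subseteq\calX$ with $|S|\le2$ is the
zero set in $\calX$ of an additive function
$\lambda_S(x)=\sum_k\lambda_{S,k}(x_k)$ with values in $\mathbb F_p$. Let $e(x)$
be the concatenation of the indicator vectors of $x_1,\ldots,x_L$. Additive
functions are the linear functionals of $e(x)$.

If $x\notin S$, then $e(x)$ is not in the span of $e(S)$. This is clear for
$|S|\le1$. If $e(x)=\alpha e(x')+\alpha'e(x'')$ with $x'\ne x''$, then a block $k$
with $x'_k\ne x''_k$ shows that one coefficient is zero, and we are back in the
previous case. So a uniformly random functional vanishing on $e(S)$ vanishes at
each other $e(x)$ with probability $1/p$. Since $N<p$, some such functional
vanishes at none of them.

Let $S^*=\{x^*\}\cap\calX$. Form a list containing $f(x')$ copies of
$\lambda_{S^*\cup\{x'\}}$ for each $x'\ne x^*$, and pad it to length $m$ with
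copies of $\lambda_{S^*}$. At $x^*$ all its entries vanish. At $x\ne x^*$, exactly
$f(x)$ entries vanish. The key multiplies the entries by independent uniform
nonzero scalars and permutes them uniformly. The resulting vector has the required
law and is a sum of one term per encoder. Q.E.D.

\begin{claim}\label{cl:idle}
For every $\eps\in(0,1/2)$ there is $\delta>0$ with the following property. For
every channel $W(\hat x|x)$ with $W(x|x)\ge1-\delta$ for all $x\in\calX$, there is
a protocol such that:
\begin{enumerate}
\item[(i)] $\hat X$ has conditional law $W$ given $X$, and $I(X;T)=I(X;\hat X)$;
\item[(ii)] $U\in\calX$ always, and with probability $1-\eps$ the key takes a
single idle value, for which $U=X$ and $B=0$;
\item[(iii)] the alphabets of $\kappa$ and $B$ do not depend on $\eps$ or $W$.
\end{enumerate}
\end{claim}
\emph{Proof:} The variable $U$ will be the output of the channel
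$W_\eps(u|x)=(1-\eps)1\{u=x\}+\eps/N$ on $\calX$. We first write this channel as a
degraded version of $W$:
\begin{equation}\label{degr}
W_\eps(u|x)=\sum_{\hat x}W(\hat x|x)G(u|\hat x).
\end{equation}
Set $G(u|\hat x)=1/N$ for $\hat x\notin\calX$. The square submatrix of $W$ indexed
by $\calX$ tends to the identity as $\delta\to0$. For small $\delta$, therefore,
(\ref{degr}) determines the remaining rows of $G$. They sum to one, and they tend
to the rows of $W_\eps$, uniformly in $W$. Put $c=(1-\eps)/(1-\delta)$ and, for
$u,x\in\calX$ and $\hat x\in\hat\calX$,
\[
\pi(u,x)=cW(u|x)-(1-\eps)1\{u=x\},\qquad
G'(u|\hat x)=G(u|\hat x)-c\,1\{u=\hat x\}.
\]
Then $0\le\pi(u,x)\le c\delta$, and $G'(u|\hat x)\to\eps/N$ as $\delta\to0$.
Choose $\delta$ so small that $G'>0$ and $Nc\delta<\eps/N$. By (\ref{degr}),
\begin{equation}\label{norm}
\sum_{\hat x}W(\hat x|x)G'(u|\hat x)=\eps/N-\pi(u,x).
\end{equation}

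\noindent\underline{Protocol:} With probability $1-\eps$ the key is idle, and
$U_k=X_k$, $B_k=0$. Otherwise the key contains a pair $(u,x^*)$ with $u\in\calX$.
This pair has unconditional probability $\pi(u,x^*)$ if $x^*\in\calX$, and
$\eps/N-\sum_x\pi(u,x)$ if $x^*=\emptyset$. The key also contains a function $f$,
whose values are drawn independently, given $(u,x^*)$, according to
\[
\Pr\{f(x)=\hat x\}=\frac{W(\hat x|x)G'(u|\hat x)}{\eps/N-\pi(u,x)}.
\]
This is a probability law by (\ref{norm}). The encoders set $U_k=u_k$, and form
$B_k$ by Claim \ref{cl:psm} for $(f,x^*)$, using further independent key. The
reconstruction is $\hat X=U$ if $B=0$, and $\hat X=\hat x$ if
$B\in\mathcal B_{\hat x}$.

\noindent\underline{Analysis:} Properties (ii) and (iii) are immediate. The event
$B=0$ occurs when the key is idle or when $x^*=X$. So, for
$b\in\mathcal B_{\hat x}$,
\begin{align*}
\Pr\{U=u,B=0\,|\,X=x\}&=(1-\eps)1\{u=x\}+\pi(u,x)=W(u|x)\,c,\\
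\Pr\{U=u,B=b\,|\,X=x\}&=W(\hat x|x)\,G'(u|\hat x)/|\mathcal B_{\hat x}|.
\end{align*}
Each probability is $W(\cdot|x)$, evaluated at the reconstruction, times a factor
that does not involve $x$. Summed over the outputs with reconstruction $\hat x$,
these factors give $\sum_uG(u|\hat x)=1$. Hence $\hat X$ has conditional law $W$,
and $X-\hat X-T$ is a Markov chain. Since $\hat X$ is a function of $T$, (i)
follows. Q.E.D.

\subsection{Proof of Theorem \ref{thm:F}}

The converse is Observation \ref{obs:cut}. For (b), use the protocol of Claim
\ref{cl:idle}. Since $U\in\calX$, the functions that extract $X_0$ from the $X_k$
extract a common part $C$ from the $U_k$. By (ii) and (iii), as $\eps\to0$ we
have, uniformly over the admissible $W$,
\[
H(\kappa)\to0,\qquad\beta\to0,\qquad H(C)\to H(X_0)>0,\qquad
H(U_A|U_{A^c})\to H(X_A|X_{A^c}).
\]
Fix $\eps$ so small that $s<H(C)$ and
$H(U_A|U_{A^c})+L\beta\le H(X_A|X_{A^c})+\gamma$ for all proper $A$. Let $\delta$
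be as in Claim \ref{cl:idle}. The distortions all vanish only when $\hat x=x$, and
every $x\in\calX$ has positive probability. So there is $D_0>0$ such that every
channel with distortions at most $D_0$ has $W(x|x)\ge1-\delta$ on $\calX$. Take
$W$ to attain $R^*(D)$. Then $I(X;T)=R^*(D)$, and Claim \ref{cl:code} proves (b).

For (a), note that $R^*(D)\to H(X)$ as $D\to0$. For small $D$, therefore,
$R^*(D)-H(X|X_0)\ge H(X_0)/2$. Take a point of the Slepian--Wolf region of $X$
given $X_0$ with sum $H(X|X_0)$, and add equal shares of $R^*(D)-H(X|X_0)$ to its
coordinates. Part (b) applies with $\gamma=H(X_0)/(2L)$. Q.E.D.

\medskip\noindent Comments:
\begin{enumerate}
\item The feedforward is used only at the ends of blocks. Since the scheme relies
on Slepian--Wolf codes, we assert nothing about its complexity.
\item A link can replace the common part in (a). Let the finite source be
arbitrary with $H(X_1)>0$, and let encoder 1 broadcast to the other encoders at
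any fixed positive rate. Take $C=U_1$. Encoder 1 then computes all the seeds,
broadcasts them at a rate close to $s$, and sends the index of $C^n$ itself.
Identity (\ref{budget}) is unchanged, so the sum rate to the decoder is $R^*(D)$
for all small $D$.
\item A large common part removes the restriction to small distortion. Let
$X_k=(Z_0,Z_k)$, where $Z_0$ is independent of $Z=(Z_1,\ldots,Z_L)$ and is to be
reproduced exactly. For any channel $W(\hat z|z)$, take $U_k=C=Z_0$ and apply
Claim \ref{cl:psm} to $Z$, with $x^*=\emptyset$ and $f(z)\sim W(\cdot|z)$. Claim
\ref{cl:code} gives the sum rate $H(Z_0)+I(Z;\hat Z)$, once $H(Z_0)$ exceeds a
constant that depends only on $L$ and on the alphabets of $Z$ and $\hat Z$.
\end{enumerate}

\end{document}
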